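# APPROXIMATE COUNTING FOR QUASICONVEX OBJECTIVES WITH A FIXED NUMBER OF PARAMETERS OVER MATROIDS

Claude

*Autonomous unpublished manuscript*

Let $M$ be a matroid on $n$ elements, given by an independence oracle. Each element $i$ carries a vector $v_i\in\mathbb Q^k$, where $k$ is fixed, and each base $S$ carries $v(S)=\sum_{i\in S}v_i$. Hassin and Tamir showed how to maximize a convex polynomial of $v(S)$ in polynomial time. We show that the whole distribution of such an objective can be approximated. In time polynomial in the input and $1/\epsilon$, a randomized algorithm produces a weighted list of bases. For each quasiconvex function $g$ chosen independently of the list, with probability at least $1-\epsilon$, the list gives the number of bases with $g(v(S))\ge\theta$ within a factor $1\pm\epsilon$, for all $\theta$ at once. The proof compares random bases with random tournaments. It also shows that only $O(m\,n^{2k+2}\log^k n)$ bases have halfspace depth at most $m$. For a fixed rational polynomial $g$ that is not quasiconvex, no fully polynomial randomized approximation scheme exists unless NP = RP.

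**1. Introduction.** Throughout, $M$ is a matroid of rank $r\ge1$ on a set $N$ of $n\ge 2$ elements, and $\beta$ is its set of bases. Element $i$ carries a vector $v_i$ of $k$ parameters, and $v(S)=\sum_{i\in S}v_i$. The number $k$ is fixed, and constants in $O(\cdot)$ may depend on it. In algorithmic statements the vectors are rational and written in binary, and $M$ is accessed through an independence oracle.

Two of the objectives that Hassin and Tamir [HT] maximize over $\beta$ are

$$\Big(\sum_{i\in S}a_i\Big)^2+\Big(\sum_{i\in S}b_i\Big)^2 \tag{1.1}$$

and, for positive data, the ratio of reliability to cost,

$$\prod_{i\in S}b_i\Big/\sum_{i\in S}a_i. \tag{1.2}$$

Their method lists polynomially many candidates, one of which is optimal. It does not tell how many bases meet a given standard, how to draw one of them at random, or what the $j$th best value is when $j$ is exponentially large.

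These questions lead to the following problem. Let $g$ be a real function on a convex set containing all the points $v(S)$. Suppose that $g$ is *quasiconvex*, that is, every set $\{x: g(x)<\theta\}$ is convex. We wish to estimate, with small relative error,

$$C(\theta)=\big|\{S\in\beta: g(v(S))\ge\theta\}\big|. \tag{1.3}$$

The bases counted in (1.3) may be an exponentially small part of $\beta$, so uniform sampling does not find them. They need not be connected by swaps, as the four-element example in [HT, §4.4] shows, so a swap walk confined to them may be trapped. Moreover, a relative estimate distinguishes $C(\theta)=0$ from $C(\theta)=1$. Problem (1.3) therefore includes exact maximization.

We give a fully polynomial randomized approximation scheme (FPRAS) for (1.3), for every matroid and every quasiconvex $g$ given by an oracle. Without looking at $g$, the algorithm produces a list of

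$$O\big(\epsilon^{-2}n^{2k+3}\log^{k+1}(n/\epsilon)\big)$$

weighted bases. For each $g$, with probability at least $1-\epsilon$, this list gives all the numbers $C(\theta)$ within a factor $1\pm\epsilon$. The number of arithmetic operations does not depend on the size of the data. Approximate ranking, summation and sampling follow. Among fixed polynomials $g$, the quasiconvex ones are the only ones that admit an FPRAS, unless NP = RP.

Behind the algorithm is a geometric fact. The *depth* of a base $S$, in the sense of Tukey [T], is

$$d(S)=\min_{\lambda\in\mathbb R^k}\big|\{T\in\beta:\lambda\cdot v(T)\ge\lambda\cdot v(S)\}\big|.$$

We prove that

$$\sum_{S\in\beta}\frac1{d(S)}=O(n^{2k+2}\log^k n). \tag{1.4}$$

Each extreme point of the convex hull of the points $v(S)$ contributes exactly 1 to this sum. Thus (1.4) extends the polynomial bound on extreme points to every depth. The standard bound on extreme points for general $k$ is $O(n^{2k-2})$ [O, MW], so the exponent grows only by an absolute constant, apart from logarithms.

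Earlier work treats maximization and counting separately. The maximization result of [HT] was extended by Onn [O] and by Onn and Rothblum [OR]. For $k=2$ the largest number of extreme points was determined, up to a constant factor, by Dey [DE] and Eppstein [E]. Lawler's method [L] lists the $j$ best bases, in time proportional to $j$.

On the counting side, Anari, Liu, Oveis Gharan and Vinzant [ALOV] gave an FPRAS for $|\beta|$, and we rely on their spectral gap theorem. Linear constraints with binary data are handled in [MS, DY] for the family of all subsets of $N$. For determinantal distributions, such as random spanning trees, they are handled in [CDKSV] when the data are in unary. The closest result for a nonlinear objective is that of Koehler, Lee and Risteski [KLR] on Ising models of approximately low rank. Their running time is polynomial in the magnitude of the interactions. We remove this dependence for positive semidefinite interactions of fixed rank. We know of no earlier FPRAS for (1.3) with objective (1.1) and binary data, even for spanning trees.

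Our approach starts from the tournaments of [HT]. There, a tournament on $N$ determines at most one optimal base, and a subdivision of the parameter space produces polynomially many tournaments. We replace the optimal base by a random base and the tournament by a random tournament. We show that two distributions on bases are never farther apart, in relative entropy, than the corresponding distributions on tournaments. A hyperplane arrangement then supplies polynomially many distributions whose average gives every base $S$ probability at least $n^{-O(k)}/d(S)$.

Several ingredients are borrowed. Mixtures of exponentially weighted distributions are a standard tool in rare-event simulation [SB]. Dominating a parametric family by one distribution goes back to Shtarkov [SH], and bounds that allow unbounded parameters are known for logistic regression [DJWS]. The random choice of hyperplanes follows Haussler and Welzl [HW].

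The comparison with random tournaments is proved in §2, and (1.4) in §3. The counting algorithm is in §4. Product parameters, Ising models and the hardness result are in §5.

**2. Matroids and random tournaments.**

DEFINITIONS. For $w\in\mathbb R^N$ put $w(S)=\sum_{i\in S}w_i$, and define a distribution on $\beta$ by

$$\mu_w(S)=e^{w(S)}/Z(w),\qquad Z(w)=\sum_{T\in\beta}e^{w(T)}.$$

Let $\sigma(x)=1/(1+e^{-x})$, so that $\sigma'=\sigma(1-\sigma)$. In the *random tournament* $\nu_w$, independently for each pair $\{i,j\}$, element $i$ dominates $j$ with probability $\sigma(w_i-w_j)$, and otherwise $j$ dominates $i$. This is the model of Bradley and Terry [BT].

The *relative entropy* of two distributions is $D(\mu\|\mu')=\sum_x\mu(x)\log(\mu(x)/\mu'(x))$. Logarithms are natural. Two bases are *adjacent* if they differ by one swap.

The *down-up walk* for $\mu_w$ deletes a uniformly random element of the current base. It then moves to a base containing the remaining $r-1$ elements, chosen with probability proportional to $\mu_w$. The generating polynomial of the bases is log-concave [AOV], and it remains so when its variables are scaled by $e^{w_i}$. Hence the following two results hold for every matroid and every $w$.

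(F1) The down-up walk has spectral gap at least $1/r$ [ALOV, Theorem 1.1].

(F2) From any starting base, it comes within total variation distance $\delta$ of $\mu_w$ in $O(r\log(r/\delta))$ steps [ALOVV, Theorem 1].

Write $\mu=\mu_w$. The walk is reversible, and it moves from $S$ to an adjacent base $T$ with probability at most $\mu(T)/\big(r(\mu(S)+\mu(T))\big)$. So (F1) gives, for every $f:\beta\to\mathbb R$,

$$\operatorname{Var}_\mu f\le\sum_{\{S,T\}\text{ adjacent}}\frac{\mu(S)\mu(T)}{\mu(S)+\mu(T)}\,\big(f(S)-f(T)\big)^2, \tag{2.1}$$

where the sum is over unordered pairs.

Our first theorem takes the place of the uniqueness theorem [HT, Theorem 2.1]. Define

$$h(x,x')=\int_x^{x'}(x'-z)\,\sigma'(z)\,dz .$$

THEOREM 2.1. *For all $w,w'\in\mathbb R^N$,*

$$D(\mu_w\|\mu_{w'})\le D(\nu_w\|\nu_{w'})=\sum_{i<j}h(w_i-w_j,\;w'_i-w'_j).$$

PROOF. The relative entropy of two coins with biases $\sigma(x)$ and $\sigma(x')$ is

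$$\log(1+e^{x'})-\log(1+e^x)-\sigma(x)(x'-x).$$

By Taylor's formula this is $h(x,x')$. The equality follows because the arcs are independent.

For the inequality, put $\Delta=w'-w$ and $\phi(t)=\log Z(w+t\Delta)$. Then

$$D(\mu_w\|\mu_{w'})=\phi(1)-\phi(0)-\phi'(0)=\int_0^1(1-t)\phi''(t)\,dt. \tag{2.2}$$

Fix $t$, and let $\mu=\mu_{w+t\Delta}$. The number $\phi''(t)$ is the variance of $\Delta(S)$ under $\mu$. We bound it by (2.1), grouping the terms by the pair $\{i,j\}$ that is swapped.

Put $x_{ij}(t)=w_i-w_j+t(\Delta_i-\Delta_j)$. If $R\subseteq N-\{i,j\}$, and both $R+i$ and $R+j$ are bases, then

$$\frac{\mu(R+i)\,\mu(R+j)}{\mu(R+i)+\mu(R+j)}=\sigma'(x_{ij}(t))\,\big(\mu(R+i)+\mu(R+j)\big).$$

As $R$ varies, the bases $R+i$ and $R+j$ are all distinct, so their probabilities sum to at most 1. Therefore

$$\phi''(t)\le\sum_{i<j}(\Delta_i-\Delta_j)^2\,\sigma'(x_{ij}(t)).$$

Insert this in (2.2), and substitute $z=x_{ij}(t)$ in each nonzero term. The term of $\{i,j\}$ becomes $h(w_i-w_j,w'_i-w'_j)$. ■

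The next theorem shows that a base which ranks high under a linear objective has large probability under a suitable multiple of that objective.

THEOREM 2.2. *Let $w\in\mathbb R^N$, $S\in\beta$ and $X=\{T\in\beta:w(T)\ge w(S)\}$. There is $t\ge0$ such that*

$$\mu_{tw}(S)\ge\frac1{n^2|X|}.$$

PROOF. If $|X|\ge|\beta|/2$, take $t=0$. Otherwise $\mu_0(X)<1/2$. Since $X$ contains every base of maximum weight, $\mu_{tw}(X)\to1$ as $t\to\infty$. Choose $t>0$ with $\mu_{tw}(X)=1/2$, and apply (2.1) to the indicator of $X$.

The left side is $1/4$. The right side has at most $r(n-r)|X|$ nonzero terms. Each is at most $\mu_{tw}(T)$ for some $T\notin X$, and hence at most $\mu_{tw}(S)$. Since $4r(n-r)\le n^2$, the claim follows. ■

**3. The bases of small depth.** In this section the vectors $v_i$ may be real. For $\lambda\in\mathbb R^k$, write $\mu_\lambda$ for $\mu_w$ with $w_i=\lambda\cdot v_i$. Put $\psi(\lambda)=\log\sum_{S\in\beta}e^{\lambda\cdot v(S)}$. This function is smooth and convex, and

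$$\log\mu_\lambda(S)=\lambda\cdot v(S)-\psi(\lambda).$$

Call a finite set $\Lambda\subset\mathbb R^k$ a *cover* if for each $\lambda\in\mathbb R^k$ there is $\lambda'\in\Lambda$ with $D(\mu_\lambda\|\mu_{\lambda'})\le1$. We construct a cover whose size is bounded in terms of $n$ and $k$ alone.

Let $P$ be the set of pairs $p=(i,j)$, $i<j$, for which $u_p=v_i-v_j$ is nonzero. The distribution $\mu_\lambda$ depends only on the numbers $u_p\cdot\lambda$. If $P$ is empty, $\{0\}$ is a cover. Otherwise we may assume that the vectors $u_p$ span $\mathbb R^k$. Indeed, if their span has dimension $k'<k$, choose $k'$ coordinates on which it projects one-to-one, and set the other coordinates of $\lambda$ to zero. No distribution $\mu_\lambda$ is lost.

**Algorithm 1. Finding a cover, with failure probability $\delta$**

*Step 1.* Put $Q=3kn^2$, and $c_l=l/(Q-|l|)$ for the integers $|l|<Q$. Let $\mathcal H$ be the list of hyperplanes $u_p\cdot\lambda=c_l$, with one entry for each pair $(p,l)$. Its length $H$ is at most $n^2Q$.

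*Step 2.* Let $\mathcal R$ consist of all the hyperplanes $u_p\cdot\lambda=0$, together with $\lceil 2Q\log((2H+1)^{2k}/\delta)\rceil$ independent uniform draws from $\mathcal H$.

*Step 3.* Output the set $\Lambda$ of all points that are the unique common point of $k$ members of $\mathcal R$.

THEOREM 3.1. *The set $\Lambda$ has $O\big((n^2\log(n/\delta))^k\big)$ points. It is a cover with probability at least $1-\delta$.*

PROOF. The size is at most $|\mathcal R|^k$, which gives the first statement.

Say that a hyperplane *separates* two points if they lie strictly on opposite sides of it. The entries of $\mathcal H$ that separate $\lambda$ and $\lambda'$ are determined by the sign vectors of these points with respect to $\mathcal H$. An arrangement of $H$ hyperplanes in $\mathbb R^k$ has at most

$$\sum_{i\le k}2^i\binom Hi\le(2H+1)^k \tag{3.1}$$

sign vectors. Hence at most $(2H+1)^{2k}$ sets of separating entries occur. One draw hits a given set of more than $n^2/2$ entries with probability at least $1/(2Q)$. By the union bound, the following holds with probability at least $1-\delta$.

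$(*)$ Any two points that are separated by no member of $\mathcal R$ are separated by at most $n^2/2$ entries of $\mathcal H$.

Assume $(*)$, and fix $\lambda$. Let $E$ be a closed full-dimensional cell of the arrangement $\mathcal R$ that contains $\lambda$. Since the $u_p$ span $\mathbb R^k$, the polyhedron $E$ contains no line. So $\lambda$ is a convex combination of at most $k+1$ vertices of $E$, plus a vector of its recession cone. Let $\lambda'\in\Lambda$ be a vertex whose coefficient is at least $1/(k+1)$. Put $x_p=u_p\cdot\lambda$ and $x'_p=u_p\cdot\lambda'$.

Let $G(x)=x/(1+|x|)$. This increasing function maps $\mathbb R$ onto $(-1,1)$, and $G(c_l)=l/Q$. If $s_p$ of the numbers $c_l$ lie strictly between $x_p$ and $x'_p$, then $|G(x_p)-G(x'_p)|\le(s_p+1)/Q$. By $(*)$,

$$\sum_{p\in P}|G(x_p)-G(x'_p)|\le\frac{n^2/2+|P|}{Q}\le\frac1{3k}. \tag{3.2}$$

Now fix $p$. The linear form given by $u_p$ does not change sign on $E$. Since $h(-x,-x')=h(x,x')$ and $G$ is odd, we may suppose that it is nonnegative there. It is then nonnegative on the recession cone too, and the choice of $\lambda'$ gives

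$$0\le x'_p\le(k+1)x_p .$$

Consequently $|x'_p-z|\le kz$ for every $z$ between $x_p$ and $x'_p$, whichever of the two is larger. Also, for $z\ge0$,

$$z\sigma'(z)\le ze^{-z}\le\frac3{(1+z)^2}=3G'(z),$$

because $z(1+z)^2e^{-z}$ is largest at $z=1+\sqrt2$, where it is less than 3. Integration gives

$$h(x_p,x'_p)\le3k\,|G(x_p)-G(x'_p)|.$$

Pairs outside $P$ contribute zero in Theorem 2.1. That theorem and (3.2) now yield $D(\mu_\lambda\|\mu_{\lambda'})\le1$. ■

Relative entropy is an average over the bases. We next derive from it a bound that holds for each base separately.

THEOREM 3.2. *Let $\Lambda$ be a cover. Put $q=|\Lambda|^{-1}\sum_{\lambda\in\Lambda}\mu_\lambda$ and $K=3n^2|\Lambda|$. Then*

$$q(S)\ge\frac1{K\,d(S)}\qquad\text{for every }S\in\beta. \tag{3.3}$$

PROOF. Fix $S$. Apply Theorem 2.2 to a direction that attains the minimum in the definition of $d(S)$. This gives $\lambda^*$ with

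$$\mu_{\lambda^*}(S)\ge\frac1{n^2d(S)}.$$

Consider the following inequality in the variable $y\in\mathbb R^k$:

$$\max_{\lambda'\in\Lambda}\big(\lambda'\cdot y-\psi(\lambda')\big)\ge\lambda^*\cdot y-\psi(\lambda^*)-1. \tag{3.4}$$

Suppose first that $y=\nabla\psi(\lambda)$ for some $\lambda$. The cover contains a point $\lambda'$ with

$$D(\mu_\lambda\|\mu_{\lambda'})=\psi(\lambda')-\psi(\lambda)-(\lambda'-\lambda)\cdot y\le1.$$

By convexity, $\lambda\cdot y-\psi(\lambda)\ge\lambda^*\cdot y-\psi(\lambda^*)$. These two facts give (3.4). Both sides of (3.4) are continuous in $y$, so it holds on the closure of the range of $\nabla\psi$.

The point $v(S)$ lies in this closure. To see this, for $\alpha>0$ let $\lambda_\alpha$ maximize $\log\mu_\lambda(S)-\alpha\|\lambda\|^2$. The maximum exists because $\log\mu_\lambda(S)\le0$. Comparison with $\lambda=0$ gives $\alpha\|\lambda_\alpha\|^2\le\log|\beta|$. Hence

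$$\nabla\psi(\lambda_\alpha)=v(S)-2\alpha\lambda_\alpha\longrightarrow v(S)\qquad\text{as }\alpha\to0.$$

With $y=v(S)$, inequality (3.4) says that $\mu_{\lambda'}(S)\ge\mu_{\lambda^*}(S)/e$ for some $\lambda'\in\Lambda$. Since $e<3$, (3.3) follows. ■

Take $\delta=1/2$ in Theorem 3.1, and sum (3.3) over $\beta$. We obtain the following.

COROLLARY 3.3. *For fixed $k$, the bound* (1.4) *holds for every matroid and all $v_i\in\mathbb R^k$. In particular, for every $m\ge1$, the number of bases of depth at most $m$ is $O(m\,n^{2k+2}\log^kn)$.*

The linear dependence on $m$ cannot be improved. If a linear objective takes distinct values on the bases, its $m$ best bases all have depth at most $m$.

**4. The counting model.** Call $X\subseteq\beta$ an *outer set* if it consists of the bases $S$ for which $v(S)$ lies outside some convex set. For quasiconvex $g$, each set

$$X(\theta)=\{S\in\beta:g(v(S))\ge\theta\}$$

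is an outer set. Depth enters the counting problem through the inequality

$$d(S)\le|X|\qquad\text{for every outer set }X\text{ and every }S\in X. \tag{4.1}$$

This is clear if $X=\beta$. Otherwise $v(S)$ lies outside the polytope $\operatorname{conv}\{v(T):T\notin X\}$. Some $\lambda$ then satisfies $\lambda\cdot v(T)<\lambda\cdot v(S)$ for all $T\notin X$, which proves (4.1).

By (3.3) and (4.1), the uniform distribution on any nonempty outer set is at most $Kq$. So the one distribution $q$ can be used for importance sampling from all outer sets.

**Algorithm 2. Finding a weighted list of bases**

Given $\epsilon\in(0,1)$, put $\eta=\epsilon/3$ and $\delta=\epsilon/4$.

*Step 1.* Find $\Lambda$ by Algorithm 1. Define $q$ and $K$ as in Theorem 3.2.

*Step 2.* For each $\lambda\in\Lambda$, find a base $T_\lambda$ and a number $p_\lambda$ within a factor $1\pm\eta/2$ of $\mu_\lambda(T_\lambda)$. The total failure probability allowed in this step is $\delta$.

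*Step 3.* Put $s=\lceil3K\eta^{-2}\log(2^{n+1}/\delta)\rceil$. Draw independent bases $S_1,\dots,S_s$. For each one, choose $\lambda\in\Lambda$ uniformly, and run the down-up walk until it is within $\delta/s$ of $\mu_\lambda$.

*Step 4.* For each base $S$ drawn, compute

$$\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}p_\lambda\exp\big(\lambda\cdot(v(S)-v(T_\lambda))\big) \tag{4.2}$$

with absolute error at most $\eta2^{-n}/(2K)$. Let $\hat q(S)$ be the larger of the result and $2^{-n}/K$. Output the bases $S_l$ with weights $y_l=1/(s\,\hat q(S_l))$.

For an objective $g$, let $\hat C(\theta)$ be the total weight of the entries that lie in $X(\theta)$.

THEOREM 4.1. *Fix $k$, and let $v_i\in\mathbb Q^k$. Algorithm 2 outputs $O(\epsilon^{-2}n^{2k+3}\log^{k+1}(n/\epsilon))$ weighted bases. It uses $O(n^{4k}(n/\epsilon)^c)$ independence tests and arithmetic operations, where $c$ is an absolute constant, on numbers of polynomial length. For each quasiconvex $g$, with probability at least $1-\epsilon$,*

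$$(1-\epsilon)\,C(\theta)\le\hat C(\theta)\le(1+\epsilon)\,C(\theta)\qquad\text{for all }\theta\in\mathbb R. \tag{4.3}$$

PROOF. With probability at least $1-2\delta$, the set $\Lambda$ is a cover and Step 2 succeeds. Condition on such an outcome. The sum (4.2) is then within a factor $1\pm\eta/2$ of $q(S)$. By (3.3), $q(S)\ge2^{-n}/K$. Hence $\hat q(S)$ is within a factor $1\pm\eta$ of $q(S)$.

At a further cost of $\delta$ in probability, we may regard the $S_l$ as exact independent samples from $q$. For a nonempty outer set $X$, define

$$Y_l=\frac{\mathbf 1[S_l\in X]}{q(S_l)\,|X|}.$$

These variables are independent and have mean 1. By (3.3) and (4.1) they lie in $[0,K]$. The Chernoff bound gives

$$\Pr\Big[\Big|\frac1s\sum_lY_l-1\Big|>\eta\Big]\le2\exp\Big(-\frac{s\eta^2}{3K}\Big)\le2^{-n}\delta. \tag{4.4}$$

At most $2^n$ distinct nonempty sets $X(\theta)$ occur. So, except with probability $\delta$, every ratio $\hat C(\theta)/C(\theta)$ with $C(\theta)>0$ lies between $(1-\eta)/(1+\eta)$ and $(1+\eta)/(1-\eta)$. This interval is contained in $[1-\epsilon,1+\epsilon]$. If $C(\theta)=0$, then $\hat C(\theta)=0$. The total failure probability is at most $4\delta=\epsilon$.

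It remains to implement the steps. Step 1 solves linear systems of order at most $k$. Step 3 uses (F2), and a move of the walk needs at most $n$ independence tests.

Step 2 is the usual reduction of counting to sampling [JVV]. Decide the elements one at a time. Conditioning $\mu_\lambda$ on the earlier decisions gives a distribution of the same form on a minor of $M$, so (F2) applies to it. By sampling, estimate the conditional probability of the next element within an additive error $\eta/(20n)$. Follow an outcome whose estimate is at least $1/2$. The decisions define $T_\lambda$, and the product of the estimates of the chosen outcomes is $p_\lambda$. It suffices to use $O((n/\eta)^2\log(n|\Lambda|/\delta))$ samples for each element. On success, $\mu_\lambda(T_\lambda)\ge3^{-n}$.

Large data cause no difficulty with the exponentials. In a move of the walk we subtract the largest available weight, so all exponents are nonpositive. In (4.2) they are at most $n\log3$ when Step 2 succeeds, and we cap them at $2n$ in any case. An absolute accuracy of $2^{-b}$ suffices throughout, for some $b=O(n+\log(1/\epsilon))$. Thus terms with exponent below $-b$ may be dropped. For the others we need only $O(b)$ binary digits of the exponent, which are found by $O(b)$ comparisons.

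Finally, Step 4 evaluates $s|\Lambda|$ terms. This gives the stated number of operations. ■

COROLLARY 4.2. *Let $g$ be quasiconvex. Whenever* (4.3) *holds, the list has the following two properties.*

(1) *For every nondecreasing $\varphi\ge0$, the sum $\sum_ly_l\,\varphi(g(v(S_l)))$ is within a factor $1\pm\epsilon$ of $\sum_{S\in\beta}\varphi(g(v(S)))$.*

(2) *Given $1\le j\le|\beta|$, sorting the list by $g$ yields a base $S$ such that fewer than $j$ bases are strictly better than $S$, and at least $(1-2\epsilon)j$ bases are at least as good as $S$.*

*The list also provides a sampler.*

(3) *Let $f\ge0$ be quasiconvex, with $F=\sum_{S\in\beta}f(v(S))>0$. Run Algorithm 2, and select $S_l$ with probability proportional to $y_lf(v(S_l))$, or arbitrarily if all these numbers vanish. The selected base is within total variation distance $2\epsilon$ of the distribution $f(v(S))/F$.*

PROOF. (1) On the finite set $\beta$, the function $\varphi(g(v(S)))$ is a nonnegative combination of the indicators of the sets $X(\theta)$.

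(2) Let $\theta$ be the largest value of $g$ on the list with $\hat C(\theta)\ge(1-\epsilon)j$, and let $S$ attain it. Such a value exists because the total weight is at least $(1-\epsilon)|\beta|$. By (4.3),

$$C(\theta)\ge\frac{1-\epsilon}{1+\epsilon}\,j\ge(1-2\epsilon)j.$$

The bases strictly better than $S$ form a set $X(\theta')$ with $\hat C(\theta')<(1-\epsilon)j$. Hence $C(\theta')<j$.

(3) At a cost of $3\delta$ in total variation, assume as above that Steps 1 and 2 succeed and that the samples are exact. Put $W(S)=f(v(S))/(Fq(S))$, which has mean 1 under $q$. Applying (4.1) to the bases $T$ with $f(v(T))\ge f(v(S))$ gives $d(S)f(v(S))\le F$. Thus $W\le K$. By symmetry and Jensen's inequality, $S$ is selected with probability at least

$$\frac{1-\eta}{1+\eta}\;s\,q(S)\;\mathbb E\left[\frac{W(S)}{K+\sum_{l\ge2}W(S_l)}\right]\ge(1-2\eta)\,\frac{s}{K+s}\cdot\frac{f(v(S))}F .$$

Since $s\ge K/\eta$, this is at least $(1-\epsilon)f(v(S))/F$. The total variation distance is therefore at most $\epsilon+3\delta\le2\epsilon$. ■

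For $j=1$, part (2) returns an exact maximizer. This recovers, in randomized form, the maximization result of [HT].

**5. Extensions and concluding remarks.**

5.1. *Product parameters.* For positive rational data, [HT] treats (1.2) and the objectives $\sum a_i+\prod b_i$ and $\prod a_i+\prod b_i$. After taking logarithms of the factors, these become

$$e^B/A\quad(A>0),\qquad A+e^B,\qquad e^A+e^B .$$

The first function has a convex logarithm, and the other two are convex. So all three are quasiconvex, but their parameters are irrational.

Replace each logarithm by a rational number within $\tau/n$ of it. The value of every base changes by a factor between $e^{-\tau}$ and $e^{\tau}$. The original values are positive rationals of polynomial length. Hence, for some $L$ polynomial in the input length, the ratio of a larger value to a smaller one is at least $1+2^{-L}$.

With $\tau=2^{-L-3}$, every strict inequality between values is preserved. Each set $X(\theta)$ of the original objective is then such a set for the rounded objective. Run Algorithm 2 on the rounded data, and evaluate the original objective on the list. This gives (4.3) in polynomial time, although the number of operations now depends on $L$. In particular, there is an FPRAS for the number of spanning trees whose ratio of cost to reliability is at most a given bound.

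5.2. *Ising models of fixed rank.* Let $J$ be a rational positive semidefinite $n\times n$ matrix of fixed rank $k$, and let $a\in\mathbb Q^n$. Consider the partition function

$$Z(t)=\sum_{x\in\{-1,1\}^n}\exp\Big(t\big(\tfrac12x^TJx+a^Tx\big)\Big),\qquad t\ge0 .$$

Write $J=V^TAV$, where $V$ is a rational $k\times n$ matrix and $A$ is positive semidefinite. Let $M$ be the direct sum of $n$ parallel pairs. Give the two elements of pair $i$ the vectors $\pm(V_i,a_i)$, where $V_i$ is column $i$ of $V$. The bases correspond to the vectors $x$, and the exponent is a convex function of $k+1$ parameters.

By Corollary 4.2, with probability at least $1-\epsilon$ one list gives $Z(t)$ within a factor $1\pm\epsilon$ for all $t\ge0$. The model can also be sampled approximately. The list takes $n^{O(k+1)}\epsilon^{-O(1)}$ operations, whatever the size of $J$. The time bound in [KLR, Theorem 1.1], for $t=1$, is $(n\|J\|)^{O(k+1)}\epsilon^{-2}$, which can be exponential in the input length. That theorem also permits further eigenvalues of small magnitude, which we do not treat.

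5.3. *Objectives that are not quasiconvex.* It is shown in [HT, §4.4] that minimizing a convex quadratic over a matroid is NP-hard. A reduction of the same kind determines which polynomials admit an FPRAS.

THEOREM 5.1. *Fix a polynomial $g$ in $k$ variables with rational coefficients. If $g$ is quasiconvex on $\mathbb R^k$, then* (1.3) *has an FPRAS. Otherwise it is NP-hard to decide whether $C(\theta)>0$, even for graphic matroids, and there is no FPRAS unless* NP = RP.

PROOF. The first statement follows from Theorem 4.1.

Suppose that $g$ is not quasiconvex. By continuity there are rational points $x,y$ such that $\gamma(t)=g(x+t(y-x))$ exceeds both $\gamma(0)$ and $\gamma(1)$ somewhere in $(0,1)$. The nonconstant polynomial $\gamma$ therefore has a strict local maximum $t^*$. Choose rationals $a<t^*<b$ and $\rho>0$ such that $\gamma$ strictly increases on $[a-\rho,t^*]$ and strictly decreases on $[t^*,b+\rho]$. These numbers depend only on $g$.

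Take an instance of Subset Sum, with positive integers $z_1,\dots,z_m$ and a positive integer target $z_0\le U=\sum_{i\ge1}z_i$. Divide $[a,b]$ into $\lceil2U(b-a)/\rho\rceil$ equal parts, of length $\tau\le\rho/(2U)$. By binary search, find a division point $t_0$ at which $\gamma$ is largest. Then $|t_0-t^*|<\tau$ and $\gamma(t_0\pm\tau)\le\gamma(t_0)$. Consequently

$$\gamma(t)<\gamma(t_0)\qquad\text{whenever }2\tau\le|t-t_0|\le\rho. \tag{5.1}$$

Form a path with one single edge and $m$ doubled edges. Give the single edge the vector $x+(t_0-2\tau z_0)(y-x)$. Give the $i$th pair the vectors $0$ and $2\tau z_i(y-x)$. Spanning trees correspond to sets $I\subseteq\{1,\dots,m\}$, and the value of the tree of $I$ is

$$\gamma\Big(t_0+2\tau\Big(\sum_{i\in I}z_i-z_0\Big)\Big).$$

By (5.1), this reaches $\theta=\gamma(t_0)$ exactly when $\sum_{i\in I}z_i=z_0$. An FPRAS would decide this with bounded error, which implies NP = RP. ■

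5.4. *Other families, and the limits of the list.* As in [HT, §4.4], independent sets are handled by truncation. Run Algorithm 2, with $\epsilon/n$ in place of $\epsilon$, on the truncations of $M$ to ranks $1,\dots,r$. Join the lists, and add the empty set with weight 1. This gives (4.3) for independent sets. Passing to the dual matroid gives it for spanning sets, since $g(v(N)-x)$ is quasiconvex whenever $g$ is. Forests and connected spanning subgraphs are special cases.

The exponent in the length of the list must grow linearly with $k$. Each extreme point is the unique maximizer of some linear objective. A list with the guarantee (4.3) must therefore represent it with probability at least $1-\epsilon$. For $n/2$ parallel pairs with generic vectors, the convex hull is a zonotope with $\Theta(n^{k-1})$ vertices.

The guarantee in Theorem 4.1 is for each $g$ separately. For polynomials of a fixed degree it can be made simultaneous. Apply (3.1) in the space of coefficients, with one hyperplane for each base. It shows that these polynomials define only $2^{O(n)}$ sets $X(\theta)$. By (4.4), multiplying $s$ by a constant makes one list valid for all quasiconvex polynomials of that degree, with probability at least $1-\epsilon$. We do not know whether a list of polynomial length can serve all quasiconvex functions simultaneously.
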